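# PAIR ENCODING: A DOUBLY LOGARITHMIC BUDGET FOR TEXTS WITHOUT LONG REPETITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How far must the rule budget be relaxed before the length of an optimal pair encoding can be approximated? In the selected-occurrence model, the known answer lies between a small constant factor and $O(\log^2 n)$, and the lower bound already holds on square-free strings. We reduce the upper bound to $O(\log\log n)$ for strings of bounded exponent, in which no factor repeats more than a fixed number of times in a row. On these strings, a randomized polynomial-time algorithm uses $O(k\log\log n)$ rules and comes within $O(\log\log n)$ of the best length attainable with $k$ rules. This is one end of a trade-off. At the other end, for every fixed $\varepsilon>0$, $O(k\log^\varepsilon n)$ rules give a constant length factor, even when the exponent is polylogarithmic. On arbitrary strings the doubly logarithmic bounds lose the logarithm of the exponent, and they lose nothing if rules and tokens may use powers. The proof shows that the ends of all tokens of an $r$-rule dictionary have joint complexity $O(r)$ over all scales, and that substring frequencies expose these ends.

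## 1 INTRODUCTION

Pair encoding builds a vocabulary by repeatedly naming two adjacent tokens (Sennrich et al., 2016). Let $L^*(s,k)$ be the fewest tokens to which $k$ rules can reduce a string $s$ of length $n$. Anonymous (2027) proved that its approximability depends on the budget. With $O(k\log^2 n)$ rules, length $O(\log^2 n)L^*$ is attainable. With $(1+\varepsilon_0)k$ rules, no deterministic polynomial-time algorithm attains $o(n)L^*$ on growing alphabets unless $\mathrm P=\mathrm{NP}$. That paper leaves open the range between these budgets and the case of structured inputs.

Its hard strings are square-free: a square cannot contain a private separator, and the stretches between separators contain no square. Excluding repetitions therefore does not help at a strict budget.

**The central trade-off.** We show that on such strings an exponentially smaller relaxation suffices (Table 1). The factors depend on $n$ only through the target compression ratio, and they do not depend on the alphabet.

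| Strings | Rule factor | Length factor | Reference |
|---|---|---|---|
| All | $O(\log^2 n)$ | $O(\log^2 n)$ | Anonymous (2027) |
| Bounded exponent | $O(\log\log n)$ | $O(\log\log n)$ | Corollary 3.2(i) |
| Exponent at most $E$ | $O(\log E\log\log n)$ | $O(\log E\log\log n)$ | Corollary 3.2(i) |
| Polylogarithmic exponent | $O(\log^\varepsilon n)$ | $O(1)$ | Corollary 3.2(ii) |

Table 1: Polynomial-time guarantees in the selected-occurrence model. The new algorithms are randomized, $E\ge2$, and $\varepsilon>0$ is fixed.

**Where the logarithm goes.** A recompression hierarchy has about $\log n$ levels. Each optimal rule can create new blocks on every level, and each optimal token breaks into a staircase of blocks at both ends. We cut these staircases at random radii. A rule then changes its children's staircases in only $O(1)$ places in expectation, however unbalanced it is (Section 5). Substring frequencies recover the staircases up to few errors and supply definitions for their blocks (Section 6). What remains is to shorten words by a factor of only $O(\log^2 n)$, which takes $O(\log\log n)$ further levels (Section 7).

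## 2 MODELS AND PRIOR WORK

**One-string model.** A *forest* for $s$ consists of rules $X\to YZ$, whose children are letters or earlier labels, and a sequence of roots whose yields concatenate to $s$. Every rule must be reachable from a root. By Theorem 3.2 of Anonymous (2027), a forest with $r$ rules and $L$ roots exists exactly when some selected-occurrence execution with $r$ rules ends in $L$ tokens. A *run-length forest* may also contain rules $X\to Y^e$ with $e\ge2$. A string has *exponent at most $E$* if it has no nonempty factor $u^{E+1}$. Logarithms are binary.

A *power encoding* of $s$ is a set $D$ of nonempty strings and a factorization of $s$ into $T$ tokens, subject to two conditions. Every member of $D$ of length at least two is a product of two powers of shorter members. Every token is a letter or a power of a member. First powers are allowed.

**Pair encoding and tokenization.** Kozma & Voderholzer (2026) approximate the savings $n-L$ within a constant, which does not control $L$. Baliga et al. (2026) prove strict-budget hardness of order $n/\log n$ on binary strings. For vocabularies of arbitrary substrings, Bastan et al. (2026) and Kastreva et al. (2026) prove $n^{1-\varepsilon}$ hardness. Bastan et al. also obtain both factors $O(\sqrt M\log n)$ for documents of length at most $M$. That model has a different feasible set.

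**Grammar compression.** The classical ratio for the smallest grammar is $O(\log(n/g))$, where $g$ is the optimum (Rytter, 2003; Charikar et al., 2005; Jeż, 2013). It concerns $r+L$, so it does not bound the number of rules usefully when $L\gg k$. The usual LZ77 lower bound can be too small by $\Omega(\log n/\log\log n)$ even for run-length grammars (Bille et al., 2018). We therefore compare with the optimal forest directly.

**Borrowed tools.** Our hierarchy is restricted recompression (Kociumaka et al., 2023; 2024). Its locality and first-moment sparsity are known, and we prove the second-moment form that we need. Boundary sequences of locally consistent parsings appear in Mehlhorn et al. (1997) and Jeż (2013). Our marks are weighted string attractors (Kempa & Prezza, 2018). Random radii come from metric decompositions (Bartal, 1996), and Ganardi et al. (2021) group rules by the logarithm of their multiplicity. Grouping levels into bands follows range-product structures (Yao, 1982). Frequency pruning and separate accounting for rules and roots follow Anonymous (2027).

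## 3 THE BUDGET–LENGTH TRADE-OFF

**Theorem 3.1 (Budget–length trade-off).** *Let $s$ have length $n$ and exponent at most $E$, where $E\ge2$. Let $1\le k,L\le n$ and $2\le b\le n$ be integers with $L^*(s,k)\le L$, and put $\Lambda=\log\log(4n/L)$. Given $s,k,L,b$, a randomized polynomial-time algorithm returns, with probability at least $1/2$, a forest with $r'$ rules and $L'$ roots, where*

$$
r'=O(b\,\Lambda\log E)\,k,\qquad
L'=O\!\left(\Big(1+\frac{\Lambda}{\log b}\Big)\Big(1+\frac{\log E}{\log b}\Big)\right)L .
$$

*The constants are absolute.*

**Corollary 3.2 (Three consequences).** *On strings of exponent at most $E$, where $E\ge 2$, the following are attainable in polynomial time with probability at least $1-2^{-n}$, without knowing $L^*$.*

*(i) Rule and length factors $O(\log E\log\log n)$.*

*(ii) Rule factor $O(\log^\varepsilon n)$ and length factor $O(1)$, if $E\le\log^c n$ and $c,\varepsilon>0$ are fixed.*

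*(iii) Factor $O(\log E\log\log n)$ for minimizing $wr+L$ over forests, uniformly in the rational weight $w>0$.*

Both statements follow from a theorem about all strings. Put $\ell_j=(21/20)^j$.

**Theorem 3.3 (Power encodings).** *Suppose $s$ has a run-length forest $F$ with at most $r$ rules and at most $L$ roots. Let $\lambda\ge1$ and $h,b\ge2$ be integers, put $R=r+L/\lambda$, and assume $n/\ell_h\le\lambda R$. Algorithm 1, which is not given $F$, runs in time polynomial in its input size and $h$, and returns a power encoding with*

$$
\mathbb E|D|=O(bR\log h),\qquad \mathbb E\,T=O\!\left(\lambda R\Big(1+\frac{\log h}{\log b}\Big)\right).
$$

*Proof of Theorem 3.1.* Apply Theorem 3.3 with $r=k$, $\lambda=\lceil L/k\rceil$, parameter $b'=\lceil\sqrt b\rceil$, and the least $h\ge2$ with $\ell_h\ge n/L$. Then $\log h=O(\Lambda)$ and $R\le2k$. By Markov's inequality, $|D|$ and $T$ are both at most four times their means with probability at least $1/2$.

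If $L\ge k$, then $\lambda R\le3L$. If $L<k$, then $T=O(k\Lambda)$, and we add the partial products of the tokens, and any letters they need, to $D$. This leaves one token.

It remains to remove powers. Put $m=1+\lfloor\log_{b'}E\rfloor$. For each $U\in D$, at most $b'm$ binary rules build all powers of $U$ whose exponent is at most $E$ and has one nonzero digit in base $b'$. Any power of $U$ occurring in $s$ is a product of at most $m$ of these. After deleting unreachable rules, we have a forest with $O(b'm|D|)$ rules and at most $mT$ roots. □

*Proof of Corollary 3.2.* Run the algorithm $n$ times for each $L$. Return the shortest output that meets the rule bound with $\log\log4n$ in place of $\Lambda$. Take $b=2$ for (i), and $b$ of order $\log^{\varepsilon/2}n$ for (ii).

For (iii), the rule-free forest is optimal if $w\ge n$. Otherwise apply Theorem 3.3 to a weighted optimum, with $\lambda=\lceil w\rceil$, $b=2$, and the least $h\ge2$ with $\ell_h\ge n$. Join all tokens if $w<1$, remove powers as above, and keep the best of $n$ runs. □

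From now on, fix $F,\lambda,h,b$ as in Theorem 3.3.

## 4 A RANDOM HIERARCHY AND ITS FRONTIERS

The *cuts* of $s$ are $0,\dots,n$, and $s[x,y)$ is the string between cuts $x$ and $y$. Let $B_0$ contain every cut. A *$j$-block* is an interval between consecutive cuts of $B_j$.

Step $j\ge1$ obtains $B_j$ from $B_{j-1}$ by simultaneous deletions. It considers each cut between adjacent blocks $U,V$ of length at most $\ell_j$.

- An odd step deletes the cut if $U=V$ as strings.
- An even step gives every string a fresh fair bit, and deletes the cut if $U$ has bit $0$ and $V$ has bit $1$.

Thus odd steps form runs and even steps form pairs. Let $\operatorname{lev}(i)=\sup\{j:i\in B_j\}$. The analysis uses all steps, but the algorithm needs only the first $h$. Put $\alpha_j=\sum_{u=1}^j\lfloor\ell_u\rfloor\le21\ell_j$.

**Lemma 4.1 (Locality and sparsity).**

*(a) If $x,y\in B_j$, then $s[x,y)$ determines the cuts of $B_0,\dots,B_{j+1}$ strictly between $x$ and $y$.*

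*(b) If $s[i-\alpha_j,i+\alpha_j)$ lies inside $s$, it determines whether $i\in B_j$.*

*(c) The number $N$ of cuts of $B_j$ in a fixed interval of length $\Delta$ satisfies $\mathbb EN^2=O((1+\Delta/\ell_j)^2)$.*

*Parts (a) and (b) hold across all words processed with the same bits.*

Independently, draw an integer radius $\theta_j$ uniformly from $[1000\ell_j,1010\ell_j]$ for each $j\ge0$. Put $\theta_{-1}=0$ and $\theta_\infty=\infty$. For all $j\ge0$,

$$
\theta_j-\theta_{j-1}\ge3\ell_{j+1},\qquad \theta_j\ge2\alpha_{j+1}+2\ell_{j+1}. \tag{1}
$$

**Lemma 4.2 (Few exceptional cuts).** *Fix a cut $x$ and a number $a\ge1$. Call a cut $i$ exceptional for $(x,a)$ if $\theta_{\operatorname{lev}(i)}>a/2$ and its distance $d$ from $x$ satisfies $d\le2a$ or $|d-\theta_{\operatorname{lev}(i)}|\le a$. The expected number of exceptional cuts is $O(1)$.*

Let $\rho$ be a 1-Lipschitz integer function on the cuts. Its *frontier of height $h$* is

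$$
B_h\cup\{i:\rho(i)<\theta_{\operatorname{lev}(i)}\}.
$$

The intervals between consecutive frontier cuts are its *pieces*. The *level* of a piece of length at least two is the largest level of an interior cut.

**Lemma 4.3 (Shape of pieces).** *A piece of level $j$ has $j<h$ and endpoints in $B_j$. It equals $UV$ if $j$ is odd and $U^e$, with $e\ge2$, if $j$ is even. Here $U,V$ are $j$-blocks of length at most $\ell_{j+1}$.*

Every block or piece is a power of its *base*, obtained by undoing run steps until a letter or a pair remains. By Lemma 4.1(a), the base depends only on the string. Appendix A proves the three lemmas.

## 5 THE ENDS OF A FOREST HAVE LINEAR COMPLEXITY

Let a factor $w$ occur at cut $x$. Its *left fringe cuts* are the cuts $x+d$ with

$$
0\le d\le|w|/2,\qquad d<\theta_{\operatorname{lev}(x+d)} .
$$

Call $[\theta_{j-1},\theta_j)$ *zone $j$*. For $d$ in zone $j$, the second condition says $x+d\in B_j$, and $\alpha_j\le d/2$. By Lemma 4.1(b), the fringe offsets do not depend on the occurrence.

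The *left fringe word* lists the strings between consecutive fringe cuts, treating each string as one *symbol*. Right fringes are symmetric. The *fringe words of $F$* are the left and right fringe words of its rule yields. An occurrence of a factor *touches* the cuts inside it and at its two ends.

**Lemma 5.1 (Linear fringe complexity).** *One can mark cuts in the fringe words of $F$, in expected number $O(r)$, so that every nonempty factor of these words has an occurrence touching a mark.*

**Proof mechanism.** For $X\to YZ$, the left fringe copies that of $Y$ below the scale $|Y|$. Above that scale it follows the fringe of $Z$, except where a shift by $|Y|$ moves a cut across a radius. At level $j$ this has probability $O(|Y|/\ell_j)$, and these probabilities sum to a constant.

The algorithm cannot see $F$, so it uses frequencies. Let $\rho_f(i)$ be the largest $d\ge1$ such that $s[i-d,i+d)$ lies inside $s$ and occurs at least $f$ times, overlaps allowed. Set $\rho_f(i)=0$ if there is no such $d$. This function is 1-Lipschitz, because a subwindow occurs at least as often as its window. Let $C_f$ be its frontier of height $h$, and let $P_f$ be the word whose symbols are the strings of its pieces.

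**Lemma 5.2 (Frequent phrases).** *For each $f\ge1$ there is a factorization of $s$, independent of the random choices, in which every phrase of length at least two occurs at least $f$ times and is both a prefix and a suffix of some rule yield. Its boundary sets $\Gamma_f$, which include $0$ and $n$, satisfy*

$$
\sum_{f\in\{\lambda,2\lambda,4\lambda,\dots\}}|\Gamma_f|/f=O(R). \tag{2}
$$

In particular, $|\Gamma_\lambda|=O(\lambda R)$ and

$$
\rho_f(i)\ge\operatorname{dist}(i,\Gamma_f). \tag{3}
$$

**Lemma 5.3 (Frequencies expose the fringes).** *One can mark cuts of $P_f$, in expected number $O(|\Gamma_f|+n/\ell_h)$, so that every nonempty factor occurrence touching no mark spells a factor of a fringe word of $F$.*

Appendix B proves these lemmas. The marks are used only in the analysis.

## 6 FREQUENCY CLASSES SUPPLY THE DEFINITIONS

Two difficulties remain. The symbols of $P_\lambda$ need definitions. Also, on the order of $\lambda R$ pieces may lie next to marks, and we can afford to define only $O(R)$ bases. We resolve both by refining a piece at the first frequency threshold above its own.

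For $1\le j<h$, a *$j$-tile* is an interval $[x,y)$ of length at most $2\ell_{j+1}$ with endpoints in $B_j$. Its *collar* is $s[x-\theta_{j-1},y+\theta_{j-1})$. The tile is *frequent* if the collar lies inside $s$ and occurs at least $\lambda$ times. Its *class* is then the $f\in\{\lambda,2\lambda,\dots\}$ for which the number of occurrences lies in $[f,2f)$. Its *word* is obtained by cutting it at $C_{2f}$.

Split each piece of $P_\lambda$ into *root tiles*, which inherit its base:

- A power of a letter splits into letters, each serving as its own one-symbol word.
- A piece of odd level $j$ is a single $j$-tile.
- A piece $U^e$ of even level $j\ge2$ splits greedily into longest possible $j$-tiles. All but the last are longer than $\ell_{j+1}$.

**Lemma 6.1 (Repeated tile words).** *(a) The word of a frequent tile of class $f$ appears as a factor of $P_{2f}$ within every occurrence of its collar, at the corresponding position. (b) Root tiles with nonletter bases are frequent. For $f\ge\lambda$, every nonletter base of a piece of $P_f$ is spelled by a frequent $j$-tile consisting of two $j$-blocks, with $j$ odd. Its word has at least two symbols.*

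We call the last tile a *definition tile*, and its word a *definition word*.

**Algorithm 1** Two-pass power encoding

**Input:** $s,\lambda,h,b$.

1. Draw the hierarchy and the radii. Compute $P_\lambda$, its root tiles, and the words of all frequent tiles.
2. *Keep* a base if at least one of the following holds:
   - (a) it is the base of a symbol in the word of a frequent tile;
   - (b) it is the base of at least $\lambda$ root tiles;
   - (c) it is the base of a root tile whose word has more than $h^2$ symbols.
3. Form $\Omega$ from $P_\lambda$ by replacing every piece whose base is not kept with the words of its root tiles.
4. Choose one definition word for each kept nonletter base.
5. Compress $\Omega$ and the definition words as in Section 7.

**Proposition 6.2 (First pass).** *There are reference words carrying weighted marks of total weight $\mu$, and a language $\mathcal L$ closed under nonempty factors, with the following properties.*

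*(a) For each $u\in\mathcal L$, the pairs consisting of an occurrence of $u$ in a reference word and a mark that it touches have total weight at least one.*

*(b) Every definition word is in $\mathcal L$. The word $\Omega$ splits into $S$ segments, each a member of $\mathcal L$ or a single symbol. Apart from one-letter segments, all symbols in these words are powers of kept bases.*

*(c) If $K$ is the number of kept bases and $W$ is the total length of the definition words, then*

$$
\mathbb E(\mu+K+W/h^2)=O(R),\qquad \mathbb E(S+|\Omega|/h^2)=O(\lambda R).
$$

**Why the definitions are cheap.** A word of class $f$ appears at least $f$ times in $P_{2f}$, so each mark there needs only weight $1/f$. Equation (2) then sums all classes without a logarithmic loss. Appendix C gives the full argument.

## 7 A SECOND PASS OF DOUBLY LOGARITHMIC HEIGHT

Let $q$ be least with $\ell_q\ge h^2$, so $q=O(\log h)$. Put

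$$
t=\min\{q,\lceil\log b\rceil\},\qquad \lambda'=\lambda/(t\ell_t^2).
$$

Run the hierarchy on $\Omega$ and on each definition word, using one fresh family of bits. Lengths now count symbols, and $B_j$ denotes the new cuts.

For $j<q$, a *$j$-span* is an interval with endpoints in $B_j$ and length between $2$ and $\theta_{j+t}$. Its *type* is its content together with $j$. Retain every type that occurs in a definition word or occurs at least $\lambda'$ times in $\Omega$.

The set $D$ contains the kept bases and the strings spelled by retained types, completed with the partial products and letters specified in Appendix D.2. A shortest-path computation finds the best tokenization of $s$. There are polynomially many tiles and spans, so the algorithm takes polynomial time.

**Proposition 7.1 (Second pass).** *The output is a power encoding. Conditionally on the first pass and all radii,*

$$
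\mathbb E|D|=O\big(q\ell_t^2(\mu+K+S/\lambda')+W/h^2\big),\qquad
\mathbb E\,T=O\big((S+\lambda\mu)q/t+|\Omega|/h^2\big).
$$

Appendix D gives the proof.

*Proof of Theorem 3.3.* Propositions 6.2 and 7.1 give $\mathbb E|D|=O(t\ell_t^4qR)$ and $\mathbb E\,T=O(\lambda Rq/t)$. Since $(21/20)^4<1.22$, we have $t\ell_t^4=O(2^t)=O(b)$. Also $q/t=O(1+\log h/\log b)$. □

## 8 THE REMAINING FRONTIER

On strings of bounded exponent, the budget factor needed for polylogarithmic length approximation is now at most $O(\log\log n)$. We prove no matching lower bound, and it remains open whether a constant suffices. We also do not know whether a constant length factor is possible with doubly logarithmic inflation.

The algorithm is randomized and its constants are large. It builds a forest for each budget, whereas Anonymous (2027) prunes a single hierarchy. It relies on selected occurrences and gives no guarantee for full merge sequences.

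## A PROPERTIES OF THE HIERARCHY

### A.1 Locality and sparsity

We prove Lemma 4.1. A deletion depends only on the two adjacent blocks. In (a), these blocks lie inside $[x,y)$ through step $j+1$, so induction proves the claim. For (b), survival at step $j$ depends only on the letters and the cuts of $B_{j-1}$ within distance $\lfloor\ell_j\rfloor$. Induction applies again.

For (c), first note that after an odd step $j$, adjacent blocks of length at most $\ell_j$ are distinct. Indeed, by (a), two equal blocks would be powers of the same $(j-1)$-block. The cut between them would then have been deleted.

Let $N_j$ count the cuts of $B_j$ in the interval, put $u_j=1+\Delta/\ell_j$, and let $j\ge2$ be even. Among the cuts of $B_{j-1}$ in the interval, discard the first, the last, and those adjacent to a block longer than $\ell_{j-1}$. This discards at most $2u_{j-1}$ cuts. Each remaining cut is deleted with probability $1/4$. Hence

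$$
\mathbb E[N_j\mid\text{earlier steps}]\le\tfrac34N_{j-2}+\tfrac12u_{j-1}.
$$

Using $N_j^2\le N_{j-2}N_j$, we obtain

$$
\mathbb EN_j^2\le\tfrac34\,\mathbb EN_{j-2}^2+\tfrac12u_{j-1}\big(\mathbb EN_{j-2}^2\big)^{1/2}.
$$

Now $N_0\le u_0$, $u_{j-1}\le1.05u_j$, and $75(1.05)^4+5(1.05)^3<100$. Induction gives $\mathbb EN_j^2\le100u_j^2$ for even $j$. Odd $j$ follows from $N_j\le N_{j-1}$. □

### A.2 Exceptional cuts

We prove Lemma 4.2. Let $j_0\ge0$ be least with $1010\ell_{j_0}>a/2$. Every exceptional cut has level at least $j_0$, and $a=O(\ell_{j_0})$. By Lemma 4.1(c), those with $d\le2a$ number $O(1)$ in expectation.

An exceptional cut of the second kind with level $j$ lies within $O(\ell_j)$ of $x$. That range contains $O(1)$ cuts of $B_j$ in expectation. The radius $\theta_j$ is independent of them and takes each value with probability at most $1/\ell_j$. Each cut therefore qualifies with probability at most $(2a+1)/\ell_j$. The sum over $j\ge j_0$ is $O(1)$. □

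### A.3 Shape of pieces

We prove Lemma 4.3. Interior cuts are not in $B_h$, so $j<h$. Let $i$ be the leftmost interior cut of level $j$. Then $\rho(i)\ge\theta_j$. Since step $j+1$ deletes $i$, the $j$-block to its left has length at most $\ell_{j+1}$.

If the left endpoint $x$ of the piece were not in $B_j$, it would lie inside that block. Then

$$
\rho(x)\ge\theta_j-\ell_{j+1}\ge\theta_{j-1}\ge\theta_{\operatorname{lev}(x)},
$$

so $x$ would not be a frontier cut. The right endpoint is symmetric.

Thus the piece consists of $j$-blocks, and step $j+1$ deletes every cut between them. An odd step does this only to equal blocks. An even step never deletes two consecutive cuts. □

## B FRINGES AND FREQUENCY FRONTIERS

### B.1 Linear fringe complexity

We prove Lemma 5.1 for left fringes; right fringes are symmetric. Fix an occurrence of each yield. For each rule $X$, we place $O(1)$ marks in expectation, so that any factor touching none of them also occurs in the fringe word of a child. Letters have empty fringe words, so induction on creation order finishes the proof. Let $x$ be the start of the fixed occurrence, and put $a=|Y|$.

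**Rule $X\to YZ$.** At offsets $d\le a/2$, the fringe cuts of $X$ and $Y$ agree. Fringe cuts with $a/2<d\le2a$ are exceptional for $(x,a)$. Mark them, and mark the last fringe cut with $d\le a/2$.

For $2a<d\le|X|/2$ we have $d-a\le|Z|/2$. Write $\theta=\theta_{\operatorname{lev}(x+d)}$. The cut belongs to the fringe of $X$ when $d<\theta$, and to that of $Z$ when $d-a<\theta$. A disagreement has $\theta\le d<\theta+a$ and $\theta>a$, so it is exceptional. Mark the last fringe cut of $X$ before each disagreement.

A factor touching no mark lies either at offsets at most $a/2$, or beyond $2a$ with no disagreement inside. It therefore occurs in the fringe word of $Y$ or of $Z$. Lemma 4.2 bounds the number of marks.

**Rule $X\to Y^e$.** Offsets $d\le a/2$ again agree with $Y$. Mark all other fringe cuts. Zone $0$ contributes $O(1)$ marks.

For $j\ge1$, let $N_j=|B_j\cap[x,x+1010\ell_j]|$. Suppose zone $j$ contains a fringe offset $d$. Since $\alpha_j\le d/2$, every offset in $[d/2,d]$ congruent to $d$ modulo $a$ has the same window of radius $\alpha_j$. All these offsets are cuts of $B_j$, so $N_j\ge d/(2a)\ge\ell_j/a$.

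Zone $j$ therefore contributes at most $aN_j^2/\ell_j$ marks, which is $O(a/\ell_j)$ in expectation. Only zones with $1010\ell_j>a/2$ contribute, so the sum is $O(1)$. □

### B.2 Frequent phrases

We prove Lemma 5.2. Let $m_X$ count the nodes labelled $X$ in the unfolded forest. The yield of $X$ occurs at least $m_X$ times. Descend from the roots, stopping at letters and at labels with $m_X\ge f$. Treat every other node as follows.

- For $X\to YZ$, descend into both children.
- For $X\to Y^e$ with $em_X<2f$, descend into all $e$ children.
- For $X\to Y^e$ with $em_X\ge2f$, output the phrases $Y^{\lfloor e/2\rfloor}$ and $Y^{\lceil e/2\rceil}$. Each occurs at least $m_X(\lfloor e/2\rfloor+1)\ge f$ times.

The phrases have the required form, and

$$
|\Gamma_f|\le L+1+\sum_{X:\,m_X<f}m_X+\sum_{X\to Y^e:\ em_X<2f}em_X .
$$

Divide by $f$ and sum over $f=\lambda,2\lambda,\dots$. The first two terms give $O(L/\lambda)$. Each rule contributes geometric series of total at most $6$. □

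### B.3 Frequencies expose the fringes

We prove Lemma 5.3. Consider one half of a phrase, with outer end $\gamma\in\Gamma_f$, and put $a=\rho_f(\gamma)+1$. For a cut $i$ in this half, write $d=|i-\gamma|$ and $\theta=\theta_{\operatorname{lev}(i)}$. By (3) and the Lipschitz property,

$$
\max\{d,\ a-1-d\}\le\rho_f(i)\le a-1+d .
$$

This has three consequences.

1. Every cut of $C_f\setminus B_h$ in the half is a fringe cut of the phrase.
2. If such a cut has $d<a/2$, then $\theta\ge a-d>a/2$. It is exceptional for $(\gamma,a)$.
3. A fringe cut with $d\ge a/2$ that is missing from $C_f$ has $d<\theta<a+d$. It is also exceptional.

Mark $B_h$ and the cuts in item 2. Also mark the last cut of $C_f$ at or before each missing cut in item 3, each phrase boundary, and each phrase midpoint. The pairs $(\gamma,a)$ are not random, so Lemmas 4.1(c) and 4.2 give the stated count.

An occurrence touching no mark lies in one half of one phrase, and its cuts are consecutive fringe cuts of that phrase. The phrase is a prefix and a suffix of a rule yield, so its fringe words are factors of fringe words of $F$. □

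## C ACCOUNTING FOR THE FIRST PASS

### C.1 Tile words

We prove Lemma 6.1. Take any occurrence of the collar of a $j$-tile of class $f$, with central interval $[x,y)$. Since $\alpha_j\le\theta_{j-1}$, the collar determines $\min\{\operatorname{lev}(i),j\}$ for every $i\in[x,y]$.

If $\operatorname{lev}(i)<j$, the window of radius $\theta_{\operatorname{lev}(i)}$ around $i$ lies inside the collar. The collar therefore determines whether $i\in C_{2f}$.

For every $i\in[x,y]$, the window of radius $\theta_j$ contains the collar, by (1). The collar occurs fewer than $2f$ times, so

$$
\rho_{2f}(i)<\theta_j. \tag{4}
$$

Thus all cuts of level at least $j$ in $[x,y]$, including $x$ and $y$, belong to $C_{2f}$. This proves (a).

For (b), let $i$ be an interior cut of level $j\ge1$ in a piece of $P_f$. Then $\rho_f(i)\ge\theta_j$. Any $j$-tile touching $i$ has its collar inside this window and is frequent. Every root tile with a nonletter base touches such a cut. So does the first copy of a nonletter base, at the cut between its two blocks. By (4), that cut also splits its word. □

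### C.2 The reference language

Let $\mathcal L$ consist of the nonempty factors of the fringe words of $F$ and of the words of frequent tiles. The reference words are of two kinds:

- the fringe words of $F$, with the marks of Lemma 5.1 at weight one;
- the words $P_{2f}$ for $f\in\{\lambda,2\lambda,\dots\}$ with $f\le n$, with the marks of Lemma 5.3 at weight $1/f$.

By (2) and $n/\ell_h\le\lambda R$, we have $\mathbb E\mu=O(R)$.

If $u\in\mathcal L$ is a factor of a fringe word, Lemma 5.1 gives Proposition 6.2(a). Otherwise, for some $f$, Lemma 6.1 gives at least $f$ occurrences of $u$ in $P_{2f}$. By Lemma 5.3, each touches a mark, and (a) follows again.

A mark is touched by at most two one-symbol occurrences. Hence $\mathcal L$ has at most $2\mu$ symbols. Let $\mathcal U$ contain the bases of those symbols that are strings of blocks or pieces. Then $|\mathcal U|\le2\mu$.

### C.3 Root tiles with other bases

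Let $\nu$ be $|\Gamma_\lambda|$ plus the number of marks of $P_\lambda$. Then $\mathbb E\nu=O(\lambda R)$.

**Lemma C.1.** *There are $O(\nu)$ root tiles whose base is outside $\mathcal U$.*

*Proof.* A piece with such a base is not a symbol of a fringe word, so it touches a mark. There are at most $2\nu$ such pieces. Single letters and pieces of odd level have one root tile each.

Consider such a piece $U^e$ of even level $j\ge0$. Suppose a subinterval of length $4\theta_j$ lies within one phrase of $\Gamma_\lambda$. Take a shortest rule yield containing its string. There the string crosses a junction between children. The part on one side has length at least $2\theta_j$ and is a prefix or suffix of a rule yield. For $X\to YZ$, that yield is $Z$ or $Y$. For $X\to Y^{e'}$, it is $X$ itself.

So some rule yield has a prefix or suffix of length $2\theta_j$ that occurs inside the piece. Its fringe cuts in zone $j$ are exactly the cuts of $B_j$ at that occurrence. These are spaced $|U|\le\ell_{j+1}$ apart, and by (1) the zone contains two consecutive ones. Hence $U$ is a symbol of a fringe word, and the base lies in $\mathcal U$. This is a contradiction.

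Therefore a piece containing $g$ phrase boundaries in its interior has length less than $4\theta_j(g+1)$. It has $O(g+1)$ root tiles. Pieces are disjoint, so summing proves the claim. □

### C.4 Total length of tile words

Put $N_j(\gamma)=|B_j\cap[\gamma-2\theta_j,\gamma+2\theta_j]|$ and

$$
Z=\sum_{f\in\{\lambda,2\lambda,\dots\}}\frac1f\sum_{\gamma\in\Gamma_{2f}}\Big(\sum_{j<h}N_j(\gamma)\Big)^2 .
$$

Lemma 4.1(c), the Cauchy–Schwarz inequality, and (2) give $\mathbb EZ=O(h^2R)$.

**Lemma C.2.** *Take any family of root tiles or definition tiles with distinct nonletter bases. Their words have total length at most $Z$.*

*Proof.* Fix a class $f$. For each $j$-tile of that class in the family, consider its copies $[x,y)$, one in each occurrence of its collar. There are at least $f$. In each copy, the word length equals the number of cuts $i\in C_{2f}\cap(x,y]$. Record the triples $(j,x,i)$.

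The pair $(j,x)$ determines the base. For odd $j$, the base is the string of the next two $j$-blocks. For even $j$, it is the base of the next $j$-block. All recorded triples are therefore distinct.

Put $j'=\min\{\operatorname{lev}(i),j\}$. Membership in $C_{2f}$ and (4) give $\rho_{2f}(i)<\theta_{j'}$. By (3), some $\gamma\in\Gamma_{2f}$ lies within $\theta_{j'}$ of $i$, and hence within $2\theta_j$ of $x$. Thus $N_{j'}(\gamma)$ counts $i$ and $N_j(\gamma)$ counts $x$. The number of triples is at most $\sum_\gamma(\sum_{j<h}N_j(\gamma))^2$. Divide by $f$ and sum over the classes. □

### C.5 Completion of Proposition 6.2

Test 2(a) of Algorithm 1 keeps only members of $\mathcal U$. By Lemma C.1, test 2(b) keeps $O(\nu/\lambda)$ other bases. By Lemma C.2, test 2(c) keeps at most $Z/h^2$ bases, and $W\le Z$. This proves the first estimate in (c).

A base that is not kept has fewer than $\lambda$ root tiles. Step 3 therefore inserts the words of at most $2\lambda\mu+O(\nu)$ root tiles. Each word has at most $h^2$ symbols.

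Make each inserted word a segment. Also make a segment of each surviving piece that touches a mark of $P_\lambda$. The remaining maximal stretches touch no mark, so they lie in $\mathcal L$ by Lemma 5.3. Together with test 2(a), this proves (b), with $S=O(\nu+\lambda\mu)$.

Finally, (3) gives

$$
|C_\lambda|\le|B_h|+\sum_{\gamma\in\Gamma_\lambda}\sum_{j<h}N_j(\gamma),
$$

whose expectation is $O(h\lambda R)$. Since $|\Omega|\le|C_\lambda|+O(h^2(\nu+\lambda\mu))$, the second estimate in (c) follows. □

## D ACCOUNTING FOR THE SECOND PASS

We prove Proposition 7.1, conditioning on the first pass and all radii. Regard each definition word as one segment. For the analysis, also run the new hierarchy on the reference words.

### D.1 Counting spans

Call a $j$-span *inner* if its extension by $\alpha_j$ symbols on both sides lies in one segment. Call it *outer* otherwise. It is *near* a cut if both endpoints are within $\theta_{j+t}+\alpha_j$ of that cut. By Lemma 4.1(c), a fixed cut has $O(q\ell_t^2)$ spans near it in expectation.

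Every outer span is near a segment boundary. In expectation, the definition words therefore contain $O(q\ell_t^2K)$ outer spans, and $\Omega$ contains $O(q\ell_t^2S)$.

Let $I$ count the types that have an inner occurrence. For each, fix such an occurrence and let $u$ be its extension. Since $|u|\ge2$, we have $u\in\mathcal L$. By Lemma 4.1(b), every occurrence of $u$ in a reference word contains a span of that type at the corresponding position. The span is near every mark that the occurrence touches.

By Proposition 6.2(a), $I$ is therefore at most the weighted number of pairs consisting of a mark and a span near it. Hence

$$
\mathbb EI=O(q\ell_t^2\mu). \tag{5}
$$

A retained type has an inner occurrence, an outer occurrence in a definition word, or at least $\lambda'$ outer occurrences in $\Omega$. The expected number of retained types is thus $O(q\ell_t^2(\mu+K+S/\lambda'))$.

### D.2 Closure of the dictionary

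Split a $j$-span at its first interior cut of $B_j$, if it has one. Otherwise it is a block formed at some step $j'\le j$. In that case it equals $UV$ or $U\cdot U^{e-1}$, where $U,V$ are $(j'-1)$-blocks of length at most $\ell_{j'}$. Either way, the span is a product of two powers of shorter spans or symbols.

By Lemma 4.1(a), this split is the same at every occurrence of the type. Each part occurs wherever the whole does, and at least as often. So the parts of retained types are retained types or symbols. Likewise, the parts of inner spans are inner spans or symbols.

Every $q$-block of a definition word is a symbol or splits in the same way. A kept nonletter base is therefore a product of powers of shorter members of $D$. The number of factors is at least two, and at most twice the number of $q$-blocks in its definition word. Add the partial products to $D$. By Lemma 4.1(c), this adds $O(K+W/h^2)$ strings in expectation.

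Finally, add the letters that these products use, at most two per member. Proposition 6.2(b) shows that $D$ now has the required closure. Its expected size satisfies the claimed bound.

### D.3 A short tokenization

Take the frontier of height $q$ in $\Omega$ for the function that measures distance to the nearest segment boundary. It contains all segment boundaries.

By Lemma 4.3, a piece of level $j$ is a power of a symbol or of a $j$-span. Each copy touches an interior cut at distance at least $\theta_j$ from every boundary. By (1), the copies that are spans are inner.

We now thin this frontier. For each half-segment and each $j\in\{0,t,2t,\dots\}$ below $q$, consider the frontier cuts whose distance from the outer end lies in $[\theta_{j-1},\theta_{j+t-1})$. They all belong to $B_j$. Delete all but the first and the last. Since $\alpha_j\le\theta_{j-1}$, the interval between these two, if nonempty, is a symbol or an inner $j$-span.

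Every frontier cut outside $B_q$ lies in one of these ranges. At most $|B_q|+4S\lceil q/t\rceil$ cuts remain, and $\mathbb E|B_q|=O(1+|\Omega|/h^2)$.

While some token is a power of a span whose type is not retained, replace each copy by its two parts. Each replaced copy is a different inner span and adds at most two tokens. An unretained type has fewer than $\lambda'$ occurrences in $\Omega$, so at most $2\lambda'I$ tokens are added. By (5), this is $O(\lambda\mu q/t)$ in expectation.

Every final token lies within one segment. By Proposition 6.2(b), it is a letter or a power of a member of $D$. This proves the bound on $T$. □
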